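# INTEGRABILITY OF LOCAL POLYNOMIAL GRADIENT ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** With two or more regressors, the slopes of a local polynomial fit form a vector field. We ask whether this field is the gradient of any function. For local-linear and local-quadratic fits with a product kernel, under smoothness conditions and away from the boundary, we find the leading term of its squared distance to the set of gradient fields. For every non-Gaussian kernel in our class, a positive share of the integrated variance is non-integrable. The share increases with the dimension, to one minus the squared correlation of the two estimators compared in gradient based cross-validation. For the local-linear fit, correlated regressors can make nearly all of the bias non-integrable too. A projection removes these errors and never increases the weighted integrated squared error. Non-integrability also affects rates. With a non-Gaussian kernel, the integral of the estimated gradient along a straight line has conditional variance of order $(nh^{d+1})^{-1}$ in all but finitely many directions. Along a staircase with the same endpoints, the order is at most $(nh^d)^{-1}$.

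## 1. Overview

Economists estimate gradients partly in order to integrate them. Marginal prices are added up to value a change in housing attributes, and output elasticities are added up to account for growth. The answer is independent of the route only when the field being integrated is a gradient (Hulten 1973).

Consider the model
$$y_j=g(x_j)+u_j,\qquad x_j\in\mathbb R^d,\quad j=1,\dots,n, \tag{1}$$
and write $\beta=\nabla g$. Henderson, Li, Parmeter & Yao, henceforth HLPY, choose the bandwidth by gradient based cross-validation (GBCV). Their criterion is the mean squared difference between leave-one-out versions of the local-linear slope $\hat\beta$ and the derivative $\tilde\beta$ of the local-constant fit. The field $\tilde\beta$ is a gradient by construction, as is $\beta$. The field $\hat\beta$ comes from a separate regression at each point. Its distance to the set of gradient fields is therefore an observable lower bound both for its disagreement with $\tilde\beta$ and for its true error. With one regressor this distance is zero. How large is it when $d\ge2$?

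Three strands of earlier work are close to this question. The first gives the bias and variance of local polynomial slopes (Ruppert & Wand 1994, Lu 1996), including those used by HLPY. These formulas do not separate the integrable part of the error from the rest. The second observes that fitted slopes need not be derivatives of the fit. Charnigo & Srinivasan (2011) construct estimators without this defect, and Krongauz & Belytschko (1997) discuss such pseudo-derivatives in meshless numerical methods. The third imposes constraints by projection. Projection onto gradient fields was used in computer vision by Frankot & Chellappa (1988), and Mammen, Marron, Turlach & Wand (2001) give a general framework for constrained smoothing. We borrow the projection from this work. To our knowledge, the statistical size of what it removes has not been determined.

We show that the non-integrable part is generally of the same order as the whole estimation error. It has two sources. One is noise, which has a rotational component unless the product kernel is Gaussian. The other is bias, which for the local-linear fit has a curl even with the Gaussian kernel, unless the Hessians of $g$ and of the log design density commute. Removing both improves on the estimator of HLPY at whatever bandwidth is used, and in an explicit family of models the gain is unbounded. We also classify the directions in which integrating the estimated gradient loses a power of the bandwidth.

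Section 2 defines the projection and states the results. Section 3 evaluates the constants in two examples, Section 4 applies the results to growth accounting, and Section 5 concludes. Appendix A proves the theorems from the lemmas in Appendix B.

## 2. The Non-Integrable Component and Its Asymptotic Behavior

### 2.1. An illustrative example

Observe $g(x)=x_1x_2$ without noise at the four points $(\pm1,\pm1)$, and use the standard normal product kernel. Under the kernel weights the two coordinates are independent, and the local-linear slope is
$$\hat\beta(x)=\big(\tanh(x_2/h^2),\ \tanh(x_1/h^2)\big)^T .$$
Take $h=1/2$ and integrate from $(0,0)$ to $(1,1/4)$, where the true change is $0.25$. Moving first along $x_1$ and then along $x_2$ gives $\tfrac14\tanh 4\approx0.25$. The opposite order gives $\tanh 1\approx0.76$. No function has these marginal effects.

### 2.2. The distance to the gradient fields

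Throughout, $d\ge2$. Let $W(v)=\prod_s w(v_s)$ be a product kernel. For $p\in\{1,2\}$, fit a polynomial of degree $p$ by least squares with weights $W((x_j-x)/h)$, and let $\hat\beta(x)$ be its gradient at $x$. We use a common bandwidth. Bandwidths in fixed proportions reduce to this case by rescaling the regressors, with the loss then measured in the rescaled units.

Let $\omega\ge0$ be a continuous, compactly supported weight, not identically zero, and assume that $g$ is $C^1$ near its support. For vector fields put $\|a\|_\omega^2=\int|a|^2\omega$. The integrated form of the loss in HLPY has $\omega=fM$, where $f$ is the design density and $M$ is a trimming function.

Let $\mathcal G$ be the closure of $\{\nabla\psi:\psi\in C_c^\infty(\mathbb R^d)\}$ in this norm, and let $P$ be the orthogonal projection onto $\mathcal G$. By mollification, $\mathcal G$ contains the gradient of every function that is Lipschitz near the support of $\omega$. Define
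$$D(h)=\|\hat\beta-P\hat\beta\|_\omega^2 .$$
Whenever $\hat\beta$ is defined and square integrable, and the local-constant denominator is positive on the support of $\omega$, Pythagoras gives
$$\|\hat\beta-\beta\|_\omega^2=\|P\hat\beta-\beta\|_\omega^2+D(h),\qquad \|\hat\beta-\tilde\beta\|_\omega^2=\|P\hat\beta-\tilde\beta\|_\omega^2+D(h). \tag{2}$$
These identities hold in every sample and for data-driven bandwidths.

### 2.3. A feasible integrable estimator

The field $P\hat\beta$ solves the linear least-squares problem of fitting $\nabla\psi$ to $\hat\beta$ with weight $\omega$. It needs no second bandwidth. If $\omega=fM$ is unknown, replace $f$ by the kernel density estimate $\hat f$ with the same $W$ and $h$. Call the resulting projection $\hat P$.

### 2.4. Theoretical properties

We begin with an exact result. Let $q_j(x)$ be the kernel weights normalized to sum to one. Let $m(x)$ and $\Sigma(x)$ be the mean and covariance matrix of the $x_j$ under these weights. With $\hat u_j(x)$ the residuals of the local fit at $x$, put $R(x)=\sum_jq_j\hat u_j(x_j-m)(x_j-m)^T$. We write $\partial\hat\beta$ for the Jacobian matrix.

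**Theorem 2.1.** *Let $p=1$, let $w$ be the standard normal density, and fix $h>0$. Suppose that no nonzero polynomial of degree at most two vanishes at all the $x_j$. Then:*

*(i) $\tilde\beta=h^{-2}\Sigma\hat\beta$, and $\partial\hat\beta-(\partial\hat\beta)^T=h^{-2}(\Sigma^{-1}R-R\Sigma^{-1})$.*

*(ii) For all $(y_1,\dots,y_n)$ outside a proper linear subspace, $D(h)>0$. Hence $P\hat\beta$ has strictly smaller loss than $\hat\beta$.*

The first identity in (i) is a known property of Gaussian weights (Dytso, Poor & Shamai 2021). It says that $\hat\beta(x)$ is the gradient, at the displaced point $m(x)$, of the recentred surface studied by Mammen & Marron (1997) and Arroyo & Ortiz (2006). Part (ii) shows that assigning this slope to $x$ destroys integrability.

The asymptotic results use the following conditions.

**Assumption 2.1.** The data are i.i.d. The density $f$ of $x_j$ is bounded, and $|g|$ is bounded by a polynomial. On an open set $\mathcal O$ containing the support of $\omega$, $f$ is positive and $C^2$, and $g$ is $C^4$.

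**Assumption 2.2.** $E(u_j\mid x_j)=0$ and $E(u_j^4\mid x_j)$ is bounded. The function $\sigma^2(x)=E(u_j^2\mid x_j=x)$ is positive and continuous on $\mathcal O$.

**Assumption 2.3.** $w$ is an even Lipschitz density, with $w(v)+|w'(v)|\le Ce^{-c|v|}$ almost everywhere for some $C,c>0$.

**Assumption 2.4.** The bandwidth is nonrandom, $h\to0$ and $nh^{d+2}/\log n\to\infty$.

Assumption 2.3 covers the Epanechnikov, biweight and Gaussian kernels. As in HLPY, write
$$\mu_k=\int v^kw,\qquad \nu_k=\int v^kw^2,\qquad \kappa_0=\int (w')^2 .$$
Put $c_4=\mu_4-3\mu_2^2$ and $\ell=\log f$, and let subscripts on $g$ and $\ell$ denote partial derivatives. The leading bias field $b$ has components
$$b_s=\frac{\mu_2}{2}\sum_t g_{stt}+\frac{c_4}{6\mu_2}g_{sss}+1\{p=1\}\Big(\mu_2\sum_tg_{st}\ell_t+\frac{c_4}{2\mu_2}g_{ss}\ell_s\Big). \tag{3}$$
For both values of $p$ the equivalent kernel is $K(v)=vW(v)/\mu_2$. Let $K^\nabla$ be its projection onto gradient fields in unweighted $L^2(\mathbb R^d)$, and define
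$$\theta_d=\frac{\|K^\nabla\|_2^2}{\|K\|_2^2},\qquad \mathcal V=\frac{d\,\nu_0^{d-1}\nu_2}{\mu_2^2}\int\frac{\sigma^2\omega}{f},\qquad \eta_n=h^4+\frac1{nh^{d+2}} .$$

**Theorem 2.2.** *Under Assumptions 2.1 to 2.4, for $p\in\{1,2\}$,*
$$D(h)=h^4\|b-Pb\|_\omega^2+\frac{(1-\theta_d)\mathcal V}{nh^{d+2}}+o_p(\eta_n), \tag{4}$$
$$\|P\hat\beta-\beta\|_\omega^2=h^4\|Pb\|_\omega^2+\frac{\theta_d\mathcal V}{nh^{d+2}}+o_p(\eta_n). \tag{5}$$
*If $\omega=fM$, then (5) also holds with $\hat P\hat\beta$ in place of $P\hat\beta$.*

Adding (4) and (5) recovers the usual expansion of the loss of $\hat\beta$. The variance share $1-\theta_d$ depends on neither the design nor the weight. It is governed by
$$\rho=\frac{\nu_0}{2\sqrt{\nu_2\kappa_0}} .$$
This is the cosine between $vw(v)$ and $-w'(v)$, and hence the limiting correlation between the local-linear slope and the local-constant derivative.

**Theorem 2.3.** *Under Assumption 2.3, $\theta_d=1$ for all $d$ if $w$ is Gaussian. Otherwise*
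$$1=\theta_1>\theta_2>\theta_3>\cdots,\qquad \lim_{d\to\infty}\theta_d=\rho^2 .$$

The exceptional role of the Gaussian kernel reflects Maxwell's theorem: $vW(v)$ is a gradient when $W$ is radial, and only Gaussian product densities are radial.

Suppose now that $h$ has the optimal order $n^{-1/(d+6)}$. For a non-Gaussian kernel, the two theorems show that $D(h)$ is a nonvanishing fraction of the loss. For the Gaussian kernel $c_4=0$. With $p=2$ the bias is then a gradient, and $D(h)=o_p(\eta_n)$. With $p=1$, differentiating (3) gives
$$\partial b-(\partial b)^T=\mu_2\big(\nabla^2g\,\nabla^2\ell-\nabla^2\ell\,\nabla^2g\big).$$
So $D(h)$ is again of first order if the two Hessians fail to commute at some point where $\omega>0$.

Our last result concerns line integrals. Let $e$ be a unit vector, and let the segment $x(t)=x^0+te$, $0\le t\le L$, lie in $\mathcal O$. We estimate $\Delta=g(x(L))-g(x(0))$ by
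$$\hat\Delta=\int_0^Le^T\hat\beta(x(t))\,dt .$$
For $v\perp e$ put $F(v)=\int_{\mathbb R}e^TK(v+\tau e)\,d\tau$, and let $\Gamma(e)=\int_{e^\perp}F^2$. Write $X=(x_1,\dots,x_n)$.

**Theorem 2.4.** *Under Assumptions 2.1 to 2.4, for $p\in\{1,2\}$:*

*(i) With $B=\int_0^Le^Tb(x(t))\,dt$,*
$$E(\hat\Delta\mid X)-\Delta=h^2B+o_p(h^2),$$
$$\operatorname{Var}(\hat\Delta\mid X)=\frac{1}{nh^{d+1}}\Big\{\Gamma(e)\int_0^L\frac{\sigma^2(x(t))}{f(x(t))}\,dt+o_p(1)\Big\}.$$
*If $\Gamma(e)=0$, the conditional variance is $O_p((nh^d)^{-1})$.*

*(ii) $\Gamma(e)=0$ if and only if $w$ is Gaussian, or $e$ has exactly one nonzero coordinate, or $e$ has exactly two nonzero coordinates and they are equal in absolute value.*

If $\Gamma(e)>0$ and $B\ne0$, the conditional mean squared error along the straight line is therefore at least of order $n^{-4/(d+5)}$, for every bandwidth sequence in Assumption 2.4. Now join the same endpoints by finitely many segments in $\mathcal O$ that are parallel to the axes. With $h=n^{-1/(d+4)}$, the conditional mean squared error is $O_p(n^{-4/(d+4)})$. The longer path has the faster rate.

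Part (ii) is in the spirit of the regression characterizations of normality in Kagan, Linnik & Rao (1973). We prove it directly.

## 3. Two Worked Examples

### 3.1. The Epanechnikov kernel and the GBCV criterion

With a common bandwidth, the variance term in Theorem 2.2 of HLPY is
$$\frac{d\,\nu_0^{d-1}\zeta_0}{nh^{d+2}}\int\sigma^2M,\qquad \zeta_0=\kappa_0+\frac{\nu_2}{\mu_2^2}-\frac{\nu_0}{\mu_2}.$$
Completing the square gives
$$\zeta_0=(1-\rho^2)\frac{\nu_2}{\mu_2^2}+\Big(\sqrt{\kappa_0}-\rho\frac{\sqrt{\nu_2}}{\mu_2}\Big)^2. \tag{6}$$
By (4) and Theorem 2.3, the first term is the limiting contribution of non-integrability as $d$ grows. Both terms vanish for the Gaussian kernel, so GBCV then has no variance term of this order.

HLPY use the Epanechnikov kernel, for which $\mu_2=1/5$, $\nu_0=3/5$, $\nu_2=3/35$ and $\kappa_0=3/2$. Then $\rho^2=7/10$, and the second term of (6) is exactly zero. Thus, as $d$ grows, the non-integrable share of the variance of $\hat\beta$ rises to 30 percent. The share of the GBCV variance term that is due to non-integrability rises to 100 percent.

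The approach to these limits is slow. The squared cosine between $K$ and $\nabla\prod_s(1-v_s^2)_+^2$ is
$$\left[\frac{(32/35)^2}{(16/15)(256/315)}\right]^{d-1}=\left(\frac{27}{28}\right)^{d-1},$$
and this is a lower bound for $\theta_d$. With four regressors, the non-integrable share of the variance is below 11 percent.

### 3.2. Correlated regressors

The effect on the bias can be large even in two dimensions. Let $p=1$ and $d=2$, and let $x_j$ be normal with mean zero, unit variances, correlation $r\in(-1,1)$ and covariance matrix $\Omega$. Let $g(x)=\tfrac12x^TAx$ with $A=\operatorname{diag}(1,-1)$. Take $\omega=fM$, where $M$ depends only on $x^T\Omega^{-1}x$.

For every kernel in Assumption 2.3, (3) gives $b(x)=-kA\Omega^{-1}x$ with $k=(\mu_4-\mu_2^2)/(2\mu_2)>0$. Write
$$A\Omega^{-1}x=Ax+J\Omega^{-1}x,\qquad J=A(I-\Omega).$$
The matrix $J$ is antisymmetric, so the flow of $J\Omega^{-1}x$ preserves both volume and $\omega$. This field is therefore orthogonal to $\mathcal G$, and $Pb=-kAx$. Since $\int xx^T\omega$ is proportional to $\Omega$,
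$$\frac{\|Pb\|_\omega^2}{\|b\|_\omega^2}=\frac{\operatorname{tr}\Omega}{\operatorname{tr}\Omega^{-1}}=1-r^2 .$$
The non-integrable share of the squared bias is exactly $r^2$.

Now give each estimator the bandwidth that minimizes the leading term of its loss. By Theorem 2.2, the ratio of the loss of $\hat P\hat\beta$ to that of $\hat\beta$ converges in probability to
$$\sqrt{(1-r^2)\,\theta_2}.$$
This is below $0.32$ at $r=0.95$, and it tends to zero as $|r|\to1$.

## 4. Application: Growth Accounting with Estimated Elasticities

The production function in HLPY has four arguments: the logarithms of public capital, private capital and employment, and the unemployment rate. Consider this specification under Assumptions 2.1 to 2.4, with their Epanechnikov kernel.

The output gain from a proportional increase in the three inputs is the integral of the elasticities in the direction $(1,1,1,0)$. This direction has three nonzero coordinates however the regressors are rescaled. By Theorem 2.4, $\Gamma>0$ for every fixed choice of bandwidth ratios. Unless the leading bias integrates to zero, the conditional mean squared error is at least of order $n^{-4/9}$.

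Raising the inputs one at a time, along a path in $\mathcal O$, estimates the same quantity with conditional mean squared error $O_p(n^{-1/2})$ at $h=n^{-1/8}$. So does the straight path with a Gaussian kernel.

## 5. Concluding Remarks

Local polynomial slopes generally fail to form a gradient field, and the failure is of first order. The resulting component of the error is observable, its leading term is explicit, and it can be removed without increasing the weighted integrated loss.

Our comparisons are with the slope estimator itself, and we do not claim that its projection is optimal among all estimators. Differentiating a fitted surface is another way to obtain a gradient, although the guarantee in (2) does not apply to it. Boundary effects, dependent data and bandwidth selection for the projected estimator remain to be studied.

## Appendix A. Proofs of Theorems 2.1 to 2.4

We use the following conventions.

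1. Positive constants $C$ and $c$ may change from line to line.
2. We write $v_j=(x_j-x)/h$ and $\mathcal E(v)=e^{-c|v|}$.
3. The Fourier transform of $w$ is $\hat w$. It is real, even and analytic in a strip. We put $a=-\hat w'/\hat w$, which is defined off a discrete set.

**Proof of Theorem 2.1.** The condition on the design makes $\Sigma$ invertible. Gaussian weights satisfy $\nabla q_j=h^{-2}q_j(x_j-m)$. Hence
$$\tilde\beta=h^{-2}\sum_jq_j(x_j-m)y_j=h^{-2}\Sigma\hat\beta .$$
Differentiate the normal equations $\sum_j q_j\hat u_j=0$ and $\sum_j q_j\hat u_jx_j=0$, and subtract $m$ times the first from the second. This gives $\Sigma\,\partial\hat\beta=h^{-2}R$. Since $R$ and $\Sigma$ are symmetric, (i) follows.

For (ii), fix $x$. The linear map $y\mapsto R(x)$ is onto the symmetric matrices. Indeed, suppose that a symmetric $H$ satisfies $\operatorname{tr}(HR)=0$ for all $y$. Then $(x_j-m)^TH(x_j-m)$ is orthogonal, under the weights $q_j$, to every residual vector. It is therefore an affine function of $x_j$, and the condition on the design forces $H=0$. By (i), the curl at $x$ vanishes for all $y$ only if $\Sigma(x)$ is a multiple of the identity.

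This cannot happen throughout a ball. We have $\Sigma=h^4\nabla^2\Phi$, where
$$\Phi(x)=\log\sum_j\exp\{x^Tx_j/h^2-|x_j|^2/(2h^2)\}.$$
If $\nabla^2\Phi=\lambda(x)I$ on a ball, then $\partial_t\lambda=\partial_t\Phi_{ss}=\partial_s\Phi_{st}=0$ for $s\ne t$. So $\lambda$ is a positive constant there. By analyticity $\Phi$ is quadratic on $\mathbb R^d$, which contradicts its linear growth.

Thus at some point of $\{\omega>0\}$ the curl is a nonzero linear function of $y$. Every member of $\mathcal G$ is curl-free on $\{\omega>0\}$ in the sense of distributions. Hence $\hat\beta\notin\mathcal G$ for $y$ outside the null space of that linear function. $\square$

**Proof of Theorem 2.2.** Define
$$\phi_z(x)=\frac{K((z-x)/h)}{nh^{d+1}f(x)},\qquad \xi=\sum_ju_j\phi_{x_j}.$$
By (B.1),
$$E\Big(\Big\|\sum_ju_j(l_j-\phi_{x_j})\Big\|_\omega^2\ \Big|\ X\Big)=O_p\big(h^2/(nh^{d+2})\big).$$
Together with (B.2), this gives
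$$\|\hat\beta-\beta-h^2b-\xi\|_\omega=o_p(\eta_n^{1/2}). \tag{A.1}$$

Let $Q$ be $P$ or $I-P$, and let $T=nE(u_1^2\,\phi_{x_1}\otimes\phi_{x_1})$ be the covariance operator of $\xi$. We have $\sup_z\|\phi_z\|_\omega^2\le C/(n^2h^{d+2})$, so $\operatorname{tr}T\le C/(nh^{d+2})$. For any field $\gamma$, Young's convolution inequality gives
$$\langle\gamma,T\gamma\rangle_\omega\le Cn\int\langle\gamma,\phi_z\rangle_\omega^2\,dz\le\frac{C\|\gamma\|_\omega^2}{nh^2}.$$
Hence $\|T\|\le C/(nh^2)$.

Expand $\|Q(h^2b+\xi)\|_\omega^2$. Besides the constant $h^4\|Qb\|_\omega^2$, there are three terms.

- The cross term $2h^2\langle Qb,\xi\rangle_\omega$ has mean zero and variance at most $Ch^4/(nh^2)=O(h^d\eta_n^2)$.
- The off-diagonal sum $\sum_{j\ne k}u_ju_k\langle Q\phi_{x_j},Q\phi_{x_k}\rangle_\omega$ has mean zero. Its variance is at most $2\operatorname{tr}\{(QTQ)^2\}\le2\|T\|\operatorname{tr}T=O(h^d\eta_n^2)$.
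- The diagonal sum $\sum_ju_j^2\|Q\phi_{x_j}\|_\omega^2$ has variance $O(\eta_n^2/n)$, by the fourth moment bound.

With $k_{z,h}$ as in Lemma B.2, the mean of the diagonal sum is
$$\frac1{nh^{d+2}}\int\sigma^2(z)f(z)\,h^{-d}\|Qk_{z,h}\|_\omega^2\,dz .$$
The integrand is at most $Cf(z)$, and $\|K\|_2^2=d\nu_0^{d-1}\nu_2/\mu_2^2$. By Lemma B.2 and dominated convergence, the integral tends to $\theta_d\mathcal V$ if $Q=P$, and to $(1-\theta_d)\mathcal V$ if $Q=I-P$. Since $P\beta=\beta$, (A.1) now yields (4) and (5).

Finally, let $\hat\omega=\hat fM$. By (B.3), $|\hat\omega-\omega|\le\epsilon\omega$ with $\epsilon=o_p(1)$. When $\epsilon<1/2$, the two norms are equivalent and define the same space $\mathcal G$. For any field $z$ and any $\gamma\in\mathcal G$,
$$|\langle Pz-\hat Pz,\gamma\rangle_\omega|=\Big|\int(z-\hat Pz)^T\gamma\,(\omega-\hat\omega)\Big|\le C\epsilon\|z\|_\omega\|\gamma\|_\omega .$$
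Taking $\gamma=Pz-\hat Pz$ gives $\|Pz-\hat Pz\|_\omega\le C\epsilon\|z\|_\omega$. Apply this to $z=\hat\beta-\beta$ and use $\hat P\beta=\beta$. $\square$

**Proof of Theorem 2.3.** The Fourier transform of $K_s$ is
$$\hat K_s(t)=\frac{i}{\mu_2}\hat w'(t_s)\prod_{k\ne s}\hat w(t_k). \tag{A.2}$$
That of $K^\nabla$ is $t\,t^T\hat K(t)/|t|^2$. Let $Z_1,Z_2,\dots$ be independent with density $\hat w^2/(2\pi\nu_0)$, and put
$$\bar A_d=\frac1d\sum_{s\le d}Z_sa(Z_s),\qquad \bar B_d=\frac1d\sum_{s\le d}Z_s^2 .$$
Plancherel's identity gives
$$\theta_d=\frac{E(\bar A_d^2/\bar B_d)}{E\,a(Z_1)^2},\qquad E\,a(Z_1)^2=\frac{\nu_2}{\nu_0},\qquad EZ_1^2=\frac{\kappa_0}{\nu_0}.$$
Integration by parts gives $E\,Z_1a(Z_1)=1/2$. Clearly $\theta_1=1$. If $w$ is Gaussian, then $a$ is linear and $\theta_d=1$ for all $d$.

The function $(A,B)\mapsto A^2/B$ is convex on $B>0$. The pair $(\bar A_{d+1},\bar B_{d+1})$ is the average of its $d+1$ leave-one-out versions. Jensen's inequality therefore gives $\theta_{d+1}\le\theta_d$.

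Equality requires all the leave-one-out ratios $A/B$ to coincide almost surely. They then equal the full ratio, and subtraction shows that every $a(Z_s)/Z_s$ equals it too. By independence, $a(Z_1)/Z_1$ is constant. Hence $\hat w'(t)=-ct\hat w(t)$, and $w$ is Gaussian.

By the strong law, $\bar A_d^2/\bar B_d\to\nu_0/(4\kappa_0)$ almost surely. By Cauchy–Schwarz this sequence is bounded by $d^{-1}\sum_{s\le d}a(Z_s)^2$, which converges in $L^1$. It is thus uniformly integrable, and $\theta_d\to\nu_0^2/(4\nu_2\kappa_0)$. $\square$

**Proof of Theorem 2.4.** (i) The bias formula follows by integrating (B.2) along the segment.

The conditional variance is $\sum_j\sigma^2(x_j)\lambda_j^2$, where $\lambda_j=\int_0^Le^Tl_j(x(t))\,dt$. Write $x_j=x^0+t_je+hv_j^\perp$ with $v_j^\perp\perp e$. Substituting $\tau=(t_j-t)/h$ and using (B.1), we obtain
$$nh^d\lambda_j=\int_{(t_j-L)/h}^{t_j/h}\Big\{\frac{e^TK(v_j^\perp+\tau e)}{f(x(t_j-h\tau))}+O_p(h)\,\mathcal E(v_j^\perp+\tau e)\Big\}d\tau .$$

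Let $I_j=1\{0\le t_j\le L\}$. When $I_j=1$, replace the denominator by $f(x(t_j))$ and extend the integral to $\mathbb R$. When $I_j=0$, bound the integral directly. Since $1/f$ is Lipschitz on the segment and $K$ decays exponentially,
$$nh^d\lambda_j=I_j\frac{F(v_j^\perp)}{f(x(t_j))}+\varrho_j,$$
$$|\varrho_j|\le O_p(1)\,e^{-c|v_j^\perp|}\Big(hI_j+e^{-c\min(|t_j|,|t_j-L|)/h}\Big),$$
uniformly in $j$.

The volume element in these coordinates is $h^{d-1}\,dt\,dv^\perp$. The squared envelope of $\varrho_j$ therefore has expectation $O(h^{d-1}(h^2+h))=O(h^d)$. Hence
$$(nh^d)^{-2}\sum_j\sigma^2(x_j)\varrho_j^2=O_p((nh^d)^{-1}).$$
If $\Gamma(e)=0$, the continuous function $F$ vanishes, and this is the whole variance.

In general, the sum $\sum_j\sigma^2(x_j)I_jF(v_j^\perp)^2/f(x(t_j))^2$ has mean
$$nh^{d-1}\Big\{\Gamma(e)\int_0^L\frac{\sigma^2(x(t))}{f(x(t))}\,dt+o(1)\Big\}$$
and variance $O(nh^{d-1})$. Since $nh^{d-1}\to\infty$, Chebyshev's and Minkowski's inequalities complete the proof of (i).

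(ii) The Fourier transform of $F$ is the restriction of $e^T\hat K$ to $e^\perp$. By (A.2), $\Gamma(e)=0$ if and only if
$$\sum_se_s\hat w'(t_s)\prod_{k\ne s}\hat w(t_k)=0\quad\text{whenever }e^Tt=0. \tag{A.3}$$
This holds for Gaussian $w$, because the left side is then a multiple of $e^Tt$. It holds in the other two listed cases because $\hat w$ is even and $\hat w'$ is odd.

Conversely, suppose that (A.3) holds and $w$ is not Gaussian. Near the origin, (A.3) reads $\sum_se_sa(t_s)=0$. The odd analytic function $a$ is not linear, so its Taylor series has a nonzero coefficient of some odd order $N\ge3$. Comparing homogeneous parts gives $\sum_se_st_s^N=0$ on $e^\perp$.

If $e_s$ and $e_k$ are nonzero, take $t_s=e_k$, $t_k=-e_s$, and all other coordinates zero. This gives $|e_s|=|e_k|$. So all nonzero coordinates of $e$ have the same absolute value.

If there are three or more of them, choose three and give $t$ the entries $1,1,-2$ there, multiplied by the signs of the corresponding $e_s$. Set the other entries to zero. Then $e^Tt=0$, but $\sum_se_st_s^N$ is a nonzero multiple of $2-2^N$. This is a contradiction. $\square$

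## Appendix B. Some Useful Lemmas

The first lemma is the standard local polynomial expansion, in the uniform form needed above.

**Lemma B.1.** *Let Assumptions 2.1, 2.3 and 2.4 hold, and let $\mathcal X\subset\mathcal O$ be compact. With probability tending to one, $\hat\beta(x)=\sum_jl_j(x)y_j$ is defined on $\mathcal X$. Uniformly in $x\in\mathcal X$ and $j$,*
$$\Big|l_j(x)-\frac{K(v_j)}{nh^{d+1}f(x)}\Big|\le O_p(h)\frac{\mathcal E(v_j)}{nh^{d+1}}, \tag{B.1}$$
$$\sum_jl_j(x)g(x_j)=\beta(x)+h^2b(x)+o_p(h^2). \tag{B.2}$$
*The random factors depend only on $X$.*

**Proof.** Let $\varphi$ be Lipschitz with $|\varphi|\le C\mathcal E$. Bernstein's inequality on a grid of mesh $n^{-2}$, together with the Lipschitz bound between grid points, gives
$$\sup_{x\in\mathcal X}\Big|\frac1{nh^d}\sum_j\varphi(v_j)-\int\varphi(v)f(x+hv)\,dv\Big|=O_p\Big(\sqrt{\frac{\log n}{nh^d}}\Big)=o_p(h). \tag{B.3}$$

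Let $U(v)$ list the monomials of degree at most $p$, and let $E_1$ select the linear ones. Then
$$l_j=\frac{E_1S_n^{-1}U(v_j)W(v_j)}{nh^{d+1}},\qquad S_n=\frac1{nh^d}\sum_jU(v_j)U(v_j)^TW(v_j).$$
By (B.3), $S_n=f(x)S+O_p(h)$, where $S=\int UU^TW$ is positive definite. Symmetry of $W$ gives $E_1S^{-1}U(v)=v/\mu_2$. This proves (B.1).

For (B.2), expand $g$ about $x$ to third order. The remainder at $x_j$ is at most $Ch^4(1+|v_j|)^N$ for some fixed $N$, so it contributes $O_p(h^3)$. The estimator reproduces polynomials of degree at most $p$. By (B.1) and (B.3), the cubic term contributes
$$\frac{h^2}6\int K(v)\sum_{i,k,t}g_{ikt}(x)v_iv_kv_t\,dv+O_p(h^3).$$
This gives the first two terms of (3), and completes the proof for $p=2$.

For $p=1$ the quadratic term also contributes. Put $A=\nabla^2g(x)$, and let $V$ have density proportional to $W(v)f(x+hv)$. By (B.3), the contribution is
$$\tfrac h2\operatorname{Var}(V)^{-1}\operatorname{Cov}(V,V^TAV)+o_p(h^2).$$
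Since $f(x+hv)=f(x)\{1+hv^T\nabla\ell(x)\}+O(h^2|v|^2)$, we have $\operatorname{Var}(V)=\mu_2I+O(h)$ and
$$\operatorname{Cov}(V_s,V^TAV)=h\{2\mu_2^2(A\nabla\ell)_s+c_4A_{ss}\ell_s\}+O(h^2).$$
These give the remaining terms of (3). $\square$

The second lemma uses the Helmholtz decomposition (Sohr 2001, Section II.2.5). For $d\ge2$, the space $L^2(\mathbb R^d;\mathbb R^d)$ is the orthogonal sum of the closure of $\{\nabla\psi:\psi\in C_c^\infty\}$ and the closure of the divergence-free fields in $C_c^\infty$.

**Lemma B.2.** *Under Assumptions 2.1 and 2.3, let $k_{z,h}(x)=K((z-x)/h)/f(x)$ on the support of $\omega$. For each $z$, as $h\to0$,*
$$h^{-d}\|Pk_{z,h}\|_\omega^2\to\frac{\omega(z)}{f(z)^2}\|K^\nabla\|_2^2,\qquad h^{-d}\|(I-P)k_{z,h}\|_\omega^2\to\frac{\omega(z)}{f(z)^2}\|K-K^\nabla\|_2^2,$$
*where $\omega/f^2$ is taken to be zero when $\omega=0$.*

**Proof.** The function $\omega/f^2$ is bounded and continuous. Hence
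$$h^{-d}\|k_{z,h}\|_\omega^2\to\frac{\omega(z)}{f(z)^2}\|K\|_2^2 .$$
This settles the case $\omega(z)=0$. When $\omega(z)>0$, it shows that we need only prove the second limit.

For $\psi\in C_c^\infty$, the field $(\nabla\psi)((z-x)/h)/f(z)$ belongs to $\mathcal G$. Therefore
$$\limsup_{h\to0}h^{-d}\|(I-P)k_{z,h}\|_\omega^2\le\frac{\omega(z)}{f(z)^2}\|K-\nabla\psi\|_2^2 .$$

For a nonzero divergence-free $\chi\in C_c^\infty$ and small $h$, the field $\chi((z-x)/h)/\omega(x)$ is orthogonal to $\mathcal G$ in the weighted inner product. Applying Cauchy–Schwarz to this field and $(I-P)k_{z,h}$ gives
$$\liminf_{h\to0}h^{-d}\|(I-P)k_{z,h}\|_\omega^2\ge\frac{\omega(z)}{f(z)^2}\,\frac{\big(\int K^T\chi\big)^2}{\|\chi\|_2^2}.$$

By the Helmholtz decomposition, the infimum of the upper bounds and the supremum of the lower bounds both equal $\omega(z)f(z)^{-2}\|K-K^\nabla\|_2^2$. $\square$
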